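\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Pn}{P_i^{(L)}}
\newcommand{\Pt}{\tilde P_i^{(L)}}

\title{Fusion Step Analysis of Consensus-Based Distributed Filtering:\\
A Short Proof by Exchanging Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qian, Duan, Duan, Chen and Shi proved that the steady-state performance of
consensus-on-measurement distributed filtering (CMDF) approaches that of the
centralized Kalman filter exponentially in the number $L$ of fusion steps. This
paper gives a short proof of their theorem under the same hypotheses: the system
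is time-invariant and collectively observable with positive definite noise
covariances, the network is strongly connected with doubly stochastic weights and
positive self-weights, and $L$ is at least the diameter. The distributed and
centralized gains are each optimal for one noise model, and the two models agree
up to scalar factors. Trying each gain in the other model gives one chain of
matrix inequalities, from which all three exponential bounds of the original paper
follow with their rates. No quantitative stability estimate or Riccati
perturbation theory is used. Under the same hypotheses, a short additional
argument shows that the true error covariance converges with twice the exponent.
\end{abstract}

\noindent\textit{Key words:} Distributed filtering, Consensus, Kalman gain,
Algebraic Riccati equation, Kantorovich inequality

\section{Introduction}

A sensor network can run a Kalman filter without a fusion center if its nodes
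average their measurement information by consensus. This is the CMDF algorithm,
introduced by Olfati-Saber \cite{olfati} and studied further by Kamgarpour and
Tomlin \cite{kamgarpour} and Battistelli \textit{et al.} \cite{battistelli}. Exact
averaging reproduces the centralized filter. With only $L$ rounds of averaging per
sample, however, each node gives the sensors unequal weights and loses accuracy.

Qian \textit{et al.} \cite{qian} quantified this loss. Three steady-state matrices
are involved: the centralized error covariance $P$, the covariance $\Pn$ that node
$i$ computes, and the true error covariance $\Pt$ of that node. Their main result
\cite[Theorems 2, 3 and Corollaries 1, 2]{qian} is that all three pairwise
differences decay exponentially in $L$, at least as fast as the consensus error.
The proof expands the differences in series and bounds the series in norm. Its
main difficulty is to control the powers of the closed-loop matrices uniformly in
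$i$ and $L$. Later work treated periodic systems \cite{periodic}, misspecified
noise covariances \cite{lyu}, and filters that compute the exact covariance of the
fused measurement \cite{yang}. General perturbation bounds for the discrete-time
algebraic Riccati equation (DARE), such as \cite{sun,mania}, offer another route
to $\Pn-P$. They hold for small perturbations and again involve a measure of
closed-loop stability.

In this paper the matrices are compared in the semidefinite order, and norms are
taken only at the end. The question of uniformity then does not arise. The
contributions, under the hypotheses of \cite{qian} (Section \ref{sec2} and
Assumptions \ref{as1}, \ref{as2}) and for $L$ at least the diameter, are the
following.
\begin{enumerate}
\item The main result of \cite{qian} is deduced from the chain
$P\le\Pt\le b\Pn\le (b/a)P$, where $a$ and $b$ are the smallest and largest
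weights that node $i$ gives to a sensor (\textbf{Theorem \ref{thmmain}}). The
chain rests on one completion of the square.
\item The bound on the true covariance is improved to
$\Pt-P\le\frac{(b-a)^2}{4ab}P$, which doubles its decay exponent
(\textbf{Theorem \ref{thmsharp}}). No smaller factor depending only on $b/a$ is
possible. This refinement is not needed for the first contribution.
\end{enumerate}

The ingredients are classical. The optimality of the Kalman gain is textbook
material \cite{anderson,kailath}. Trying the optimal gain of one problem in another
is a standard device; Newton \textit{et al.} \cite[Lemma 4.2]{newton} recently
combined it with $\mathcal H_2$ estimates to bound DARE perturbations. Order
relations between computed and true covariances go back to Nishimura
\cite{nishimura}, and were developed by Ge \textit{et al.} \cite{ge} and, for
CMDF, by Lyu \textit{et al.} \cite{lyu}. Comparison up to scalar factors is
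familiar from the study of Riccati equations in the Thompson metric
\cite{gaubert}. The factor $(b-a)^2/(4ab)$ is the Kantorovich bound for least
squares with wrong weights \cite{tukey,bloomfield}. What is offered here is the
observation that these ideas settle the fusion step problem directly.

Section \ref{sec2} gives the model and the lemmas, Section \ref{sec3} the main
results, Section \ref{sec4} examples of sharpness, and Section \ref{sec5} the
conclusion.

\textit{Notation:} For symmetric matrices, $X\le Y$ ($X<Y$) means that $Y-X$ is
positive semidefinite (definite). The spectral radius is $\rho(\cdot)$ and the
spectral norm is $\|\cdot\|_2$, so $-Y\le X\le Y$ implies $\|X\|_2\le\|Y\|_2$. The
all-ones vector is $\mathbf 1$, the conjugate transpose of $z$ is $z^*$, and the
$k$-th iterate of a map $\phi$ is $\phi^k$.

\section{Preliminaries}\label{sec2}

\subsection{Graph Theory}

The nodes are $\cV=\{1,\dots,N\}$, with $N\ge2$. The weight matrix $\cL=[l_{ij}]$
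is nonnegative, and $l_{ij}>0$ exactly when node $i$ receives from node $j$. As in
\cite[Section 2.1 and Lemma 1]{qian}, $\cL$ is doubly stochastic with positive
diagonal. The entries of $\cL^L$ are written $l_{ij}^{(L)}$. The diameter $d$ is
the largest directed distance between two nodes. Put
$J=\frac1N\mathbf 1\mathbf 1^T$ and $\mu=\rho(\cL-J)$. The matrix $\cL-J$ vanishes
on $\mathbf 1$ and agrees with $\cL$ on the invariant subspace $\mathbf 1^\perp$,
so $\mu$ is the second largest eigenvalue modulus of $\cL$.

Call $q\in(0,1)$ a \emph{consensus rate} if either $q>\mu$, or $q=\mu$ and all
eigenvalues of $\cL$ of modulus $\mu$ are semisimple (as they are for symmetric
$\cL$).

\subsection{Target System and Sensor Model}

The state $x_k\in\mathbb R^n$ and the measurements satisfy
\[
x_{k+1}=Ax_k+\omega_k,\qquad y_{j,k}=C_jx_k+v_{j,k},\quad j\in\cV .
\]
The noises are zero-mean, white and mutually uncorrelated, with covariances $Q>0$
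and $R_j>0$. The initial estimation errors have finite second moments and are
uncorrelated with the noises. Write $C=[C_1^T,\dots,C_N^T]^T$ and
$R=\diag(R_1,\dots,R_N)$.

\subsection{Some Useful Lemmas}

The three lemmas below are standard, and are proved to keep the paper
self-contained.

\begin{lemma}\label{lmcons}
Let the graph be strongly connected. Then $\mu<1$, and $l_{ij}^{(L)}>0$ for all
$i,j$ and $L\ge d$. For each consensus rate $q$ there is $M>0$, depending only on
$\cL$ and $q$, such that
\begin{equation}\label{eqkappa}
\kappa_i^{(L)}:=\frac{\max_j l_{ij}^{(L)}}{\min_j l_{ij}^{(L)}}\le 1+Mq^L,
\qquad \forall i\in\cV,\ \forall L\ge d .
\end{equation}
\end{lemma}

\begin{proof}
A shortest path can be padded with self-loops to length $d$, so the least entry
$c$ of $\cL^d$ is positive. The entries of $\cL^L=\cL^{L-d}\cL^d$ are convex
combinations of entries of $\cL^d$, hence at least $c$. By the Perron--Frobenius
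theorem \cite[Section 8.5]{horn}, a stochastic matrix with an entrywise positive
power has $1$ as a simple eigenvalue and all other eigenvalues in the open unit
disk. Thus $\mu<1$. The Jordan form gives
$\|\cL^L-J\|_2=\|(\cL-J)^L\|_2\le M_0q^L$ for some $M_0>0$. Any two entries of
$\cL^L$ therefore differ by at most $2M_0q^L$, and one can take $M=2M_0/c$.
\end{proof}

For a gain $G$, a measurement covariance $S>0$ and $X\ge0$, put
\[
A_G=A-GC,\qquad \phi_{G,S}(X)=A_GXA_G^T+Q+GSG^T .
\]
The map $\phi_{G,S}$ preserves order. Call $G$ \emph{stabilizing} if
$\rho(A_G)<1$. In that case the iterates of $\phi_{G,S}$ converge, from any
starting point, to its unique fixed point
\begin{equation}\label{eqsigma}
\Sigma(G,S)=\sum_{k=0}^\infty A_G^k\,(Q+GSG^T)\,(A_G^T)^k .
\end{equation}
This is the steady-state error covariance of the predictor with gain $G$ when the
measurement noise has covariance $S$. The Kalman gain and the Riccati map are
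\[
\cK(X,S)=AXC^T(CXC^T+S)^{-1},\qquad \phi_S(X)=AXA^T+Q-\cK(X,S)\,CXA^T .
\]

\begin{lemma}\label{lmopt}
Let $X\ge0$ solve the DARE $X=\phi_S(X)$, and let $H=\cK(X,S)$. Then $H$ is
stabilizing, and $X=\Sigma(H,S)\le\Sigma(G,S)$ for every stabilizing $G$.
\end{lemma}

\begin{proof}
For every $Y\ge0$ and every $G$, completing the square gives
\begin{equation}\label{eqsquare}
\phi_{G,S}(Y)=\phi_S(Y)+\big(G-\cK(Y,S)\big)(CYC^T+S)\big(G-\cK(Y,S)\big)^T .
\end{equation}
Hence $X=\phi_{H,S}(X)$ and $X\le\phi_{G,S}(X)$. If $z^*A_H=\lambda z^*$ with
$z\ne0$, the equality gives $(1-|\lambda|^2)z^*Xz\ge z^*Qz>0$. So $H$ is
stabilizing and $X=\Sigma(H,S)$. For stabilizing $G$, iterating the inequality
gives $X\le\phi_{G,S}^k(X)\to\Sigma(G,S)$.
\end{proof}

The last lemma serves only to show that the steady states exist.

\begin{lemma}\label{lmric}
If $(A,C)$ is observable and $S>0$, then $X=\phi_S(X)$ has exactly one solution
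$X\ge0$, and $\phi_S^k(X_0)\to X$ for every $X_0\ge0$.
\end{lemma}

See Appendix \ref{appric} for the proof.

\subsection{Problem Formulation}

Each node of the filter described below has a computed and a true error
covariance. The problem is to bound the distances of their steady states from the
centralized one, and from each other, by a constant times $q^L$. The constant must
be independent of the node and of $L\ge d$.

\section{Main Results}\label{sec3}

The assumptions are those of \cite{qian}.

\begin{assumption}\label{as1}
The graph of $\cL$ is strongly connected.
\end{assumption}

\begin{assumption}\label{as2}
The pair $(A,C)$ is observable.
\end{assumption}

The centralized steady-state covariance $P$ is the solution $P\ge0$ of
$P=\phi_R(P)$, and the centralized gain is $K=\cK(P,R)$.

\subsection{Algorithm Convergence Analysis}

In CMDF, each node $j$ forms $NC_j^TR_j^{-1}C_j$ and $NC_j^TR_j^{-1}y_{j,k}$ at
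time $k$, and these quantities are averaged $L$ times with the matrix $\cL$. Fix a
node $i$ and a number $L$, and write $w_j=Nl_{ij}^{(L)}$. Starting from
$\hat x_{i,0|0}$ and $P_{i,0|0}\ge0$, node $i$ computes
\begin{equation}\label{eqalg}
\begin{aligned}
\hat x_{i,k|k-1}&=A\hat x_{i,k-1|k-1},\qquad
P_{i,k|k-1}=AP_{i,k-1|k-1}A^T+Q,\\
P_{i,k|k}&=\Big(P_{i,k|k-1}^{-1}+\sum_jw_jC_j^TR_j^{-1}C_j\Big)^{-1},\\
\hat x_{i,k|k}&=P_{i,k|k}\Big(P_{i,k|k-1}^{-1}\hat x_{i,k|k-1}
+\sum_jw_jC_j^TR_j^{-1}y_{j,k}\Big).
\end{aligned}
\end{equation}
For $L\ge d$ all $w_j$ are positive. As observed in \cite{qian}, \eqref{eqalg} is
then the Kalman filter designed for the measurement covariance
\[
\tilde R=\diag(R_1/w_1,\dots,R_N/w_N),
\]
although the actual covariance is $R$. Its true error covariance is
$\tilde P_{i,k|k-1}=\mathbb E\{e_ke_k^T\}$, where $e_k=x_k-\hat x_{i,k|k-1}$. The
following statement, which is Lemma 4 and Theorem 1 of \cite{qian}, identifies the
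steady states.

\begin{theorem}\label{thmconv}
Let Assumptions \ref{as1} and \ref{as2} hold and let $L\ge d$. As $k\to\infty$,
$P_{i,k|k-1}$ converges to the solution $\Pn\ge0$ of $\Pn=\phi_{\tilde R}(\Pn)$,
and $\tilde P_{i,k|k-1}$ converges to
\[
\Pt=\Sigma(\tilde K,R),\qquad\text{where }\ \tilde K=\cK(\Pn,\tilde R).
\]
\end{theorem}

See Appendix \ref{appconv} for the proof.

\begin{remark}
For $L<d$, the sensors with $w_j=0$ do not enter \eqref{eqalg}. Delete their
blocks from $C$, $R$ and $\tilde R$. If the remaining pair $(A,C)$ is observable,
Theorem \ref{thmconv} holds with the same proof. This is the generality in which
it is stated in \cite{qian}.
\end{remark}

\subsection{Performance Analysis}

The bound \eqref{eqmain} below is the main result of \cite{qian}.

\begin{theorem}\label{thmmain}
Let Assumptions \ref{as1} and \ref{as2} hold. For $i\in\cV$ and $L\ge d$, put
$a=\min_jw_j$, $b=\max_jw_j$ and $\kappa=b/a=\kappa_i^{(L)}$. Then
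\begin{equation}\label{eqchain}
P\le\Pt\le b\Pn\le\kappa P .
\end{equation}
Consequently, for every consensus rate $q$, with $M$ as in Lemma \ref{lmcons},
\begin{equation}\label{eqmain}
\max\Big\{\big\|\Pn-P\big\|_2,\ \big\|\Pt-\Pn\big\|_2,\ \big\|\Pt-P\big\|_2\Big\}
\le 2M\|P\|_2\,q^L
\end{equation}
for all $i\in\cV$ and all $L\ge d$.
\end{theorem}

\begin{proof}
The $w_j$ are positive with mean $1$, so $0<a\le1\le b$. Thus $aQ\le Q\le bQ$ and
$a\tilde R\le R\le b\tilde R$. Comparing the terms of \eqref{eqsigma} gives
\begin{equation}\label{eqscale}
a\,\Sigma(G,\tilde R)\le\Sigma(G,R)\le b\,\Sigma(G,\tilde R)
\qquad\text{for every stabilizing }G .
\end{equation}
By Lemma \ref{lmopt}, both $K$ and $\tilde K$ are stabilizing, $K$ is optimal for
$R$, and $\tilde K$ is optimal for $\tilde R$. Using optimality and
\eqref{eqscale} alternately,
\[
P\ \le\ \underbrace{\Sigma(\tilde K,R)}_{\Pt}
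\ \le\ b\,\underbrace{\Sigma(\tilde K,\tilde R)}_{\Pn}
\ \le\ b\,\Sigma(K,\tilde R)
\ \le\ \frac ba\,\underbrace{\Sigma(K,R)}_{P},
\]
which is \eqref{eqchain}. Since $1\le b\le\kappa$, all three matrices $P$, $\Pn$,
$\Pt$ lie between $\kappa^{-1}P$ and $\kappa P$. Any two of them therefore differ
in norm by at most $(\kappa-\kappa^{-1})\|P\|_2\le2(\kappa-1)\|P\|_2$, and
\eqref{eqkappa} gives \eqref{eqmain}.
\end{proof}

\begin{remark}\label{rmrate}
The three bounds in \eqref{eqmain} are, in order, Theorem 2, Theorem 3 and
Corollary 1 of \cite{qian}. The range of $q$ is their Corollary 2, with the
qualification made in its proof: when an eigenvalue of modulus $\mu$ is defective,
$q$ is taken arbitrarily close to $\mu$. Section \ref{sec4} shows that this
qualification is necessary.
\end{remark}

This completes the new proof. The true covariance is in fact closer to $P$ than
\eqref{eqmain} indicates.

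\begin{theorem}\label{thmsharp}
With the assumptions and notation of Theorem \ref{thmmain}, for all $i\in\cV$ and
$L\ge d$,
\[
0\le\Pt-P\le\frac{(\kappa-1)^2}{4\kappa}\,P,
\qquad\text{and hence}\qquad
\big\|\Pt-P\big\|_2\le\frac{M^2}{4}\|P\|_2\,q^{2L}.
\]
\end{theorem}

See Appendix \ref{appsharp} for the proof.

\subsection{Discussion}

The proof in \cite{qian} uses a series for the difference of two DARE solutions
(Lemma 7 there), a binomial bound on matrix powers (Lemma 3), bounds on the norm
and spectral radius of the closed-loop matrix (Lemma 6), and monotonicity of the
DARE in $R$ (Lemma 5). Two separate uniform summations follow (Appendices E and
F). Here all of these are replaced by Lemma \ref{lmopt} and the comparison
\eqref{eqscale}.

The saving comes from scaling $Q$ together with $R$, although $Q$ is the same in
both models. The whole series \eqref{eqsigma} is then multiplied by a scalar. It
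never has to be estimated, because its sum is one of the matrices being compared.
For the same reason, the system enters \eqref{eqmain} only through $\|P\|_2$. The
number of fusion steps that guarantees a given relative accuracy can therefore be
chosen from $\cL$ alone. For instance, by Theorem \ref{thmsharp}, the steady-state
mean square prediction error of node $i$ is within $12.5\%$ of the optimum once
$L\ge d$ and $\kappa_i^{(L)}\le2$.

\section{Examples}\label{sec4}

A scalar system shows that the bounds are sharp. Let $n=1$, $A=\alpha\ne0$ and
$Q=1$. With $s=\sum_jw_jC_j^2/R_j$ and $p=\Pn$, the DARE and the gain are
\begin{equation}\label{eqscalar}
p=1+\frac{\alpha^2}{p^{-1}+s},\qquad
\tilde K=\frac{\alpha}{p^{-1}+s}
\Big[\frac{w_1C_1}{R_1},\dots,\frac{w_NC_N}{R_N}\Big].
\end{equation}
Setting all $w_j=1$ gives the centralized values $s_0$, $P$ and $K$. The function
$s=\alpha^2/(p-1)-1/p$ is smooth near $p=P>1$, and $p\to P$ as $L\to\infty$. So
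for some $c>0$ and all large $L$,
\begin{equation}\label{eqlower}
|\Pn-P|\ge c\,|s-s_0| .
\end{equation}

\textit{The rates.} Take $N=2$, $C_1=C_2=1$, $0<\mu<1$, $R_1=1+\mu$, $R_2=1-\mu$
and
\[
\cL=\frac12\begin{pmatrix}1+\mu&1-\mu\\1-\mu&1+\mu\end{pmatrix}.
\]
At node $1$ the weights are $w_1=1+\mu^L$ and $w_2=1-\mu^L$, so $s-s_0$ is a fixed
nonzero multiple of $\mu^L$. By \eqref{eqlower} and Theorems \ref{thmmain} and
\ref{thmsharp}, both $|P_1^{(L)}-P|$ and $|\tilde P_1^{(L)}-P_1^{(L)}|$ are of exact
order $\mu^L$. Next, the bounded vector $u=(w_2R_1,-w_1R_2)^T$ satisfies
$\tilde Ku=0$, while $Ku$ is a fixed nonzero multiple of $\mu^L$. Hence
$\|\tilde K-K\|_2\ge c'\mu^L$ with $c'>0$. By \eqref{eqchain} and
\eqref{eqsquare},
\[
\tilde P_1^{(L)}=\phi_{\tilde K,R}\big(\tilde P_1^{(L)}\big)
\ge\phi_{\tilde K,R}(P)\ge P+(\tilde K-K)R(\tilde K-K)^T ,
\]
so $\tilde P_1^{(L)}-P$ is of exact order $\mu^{2L}$.

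\textit{The constant.} In the same network take $L=1$. Then $\tilde R=I$ and $s=2$
at node $1$, and $\kappa=(1+\mu)/(1-\mu)$ can be any number greater than $1$. From
\eqref{eqscalar},
\[
p\ge\frac{\alpha^2}{3},\qquad
\tilde P_1^{(1)}\ge\tilde KR\tilde K^T=\frac{2\alpha^2}{(p^{-1}+2)^2},\qquad
P\le1+\frac{\alpha^2(1-\mu^2)}{2}.
\]
Therefore $\liminf_{\alpha\to\infty}\tilde P_1^{(1)}/P\ge1/(1-\mu^2)
=1+(\kappa-1)^2/(4\kappa)$. The factor in Theorem \ref{thmsharp} cannot be replaced
by a smaller function of $\kappa$.

\textit{Defective eigenvalues.} Let $\cL$ instead be any weight matrix that
satisfies Assumption \ref{as1} and has a defective eigenvalue of modulus $\mu>0$.
Then $|Nl_{ij}^{(L)}-1|/\mu^L$ is unbounded for some pair $i,j$. Take $R=I$,
$C_j=1$, and all other observation matrices zero. At node $i$ one has
$s-s_0=Nl_{ij}^{(L)}-1$, so \eqref{eqlower} rules out $q=\mu$ in \eqref{eqmain}.

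\section{Conclusion}\label{sec5}

In the setting of \cite{qian}, the exponential convergence of CMDF to the
centralized filter follows from the optimality of the Kalman gain and the fact
that consensus makes two noise models comparable. The resulting bounds are
relative to $P$, with factors that depend only on the network. The computed
covariance converges at least at the consensus rate, and the true covariance at
least at its square.

\appendix

\section{Proof of Lemma \ref{lmric}}\label{appric}

This is the usual sandwich argument; see \cite{anderson,bertsekas}. By
\eqref{eqsquare}, $\phi_S(Y)$ is the least of the matrices $\phi_{G,S}(Y)$ over all
$G$. So $\phi_S$ maps the positive semidefinite cone into itself and preserves
order there. Observability provides a stabilizing $G$ by pole placement. The
sequence $\phi_S^k(0)$ is nondecreasing and satisfies
$\phi_S^k(0)\le\phi_{G,S}^k(0)\le\Sigma(G,S)$, so it converges to a fixed point
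$X\ge0$. Let $H=\cK(X,S)$. For every $X_0\ge0$,
\[
\phi_S^k(0)\le\phi_S^k(X_0)\le\phi_{H,S}^k(X_0),
\]
and the right side tends to $\Sigma(H,S)=X$ by Lemma \ref{lmopt}. Hence
$\phi_S^k(X_0)\to X$, which also gives uniqueness. \qed

\section{Proof of Theorem \ref{thmconv}}\label{appconv}

Stack the measurements and their noises into $y_k$ and $v_k$. The two sums in
\eqref{eqalg} are $C^T\tilde R^{-1}C$ and $C^T\tilde R^{-1}y_k$. For $X>0$, the
matrix inversion lemma gives
\begin{align*}
(X^{-1}+C^T\tilde R^{-1}C)^{-1}&=X-XC^T(CXC^T+\tilde R)^{-1}CX,\\
(X^{-1}+C^T\tilde R^{-1}C)^{-1}C^T\tilde R^{-1}&=XC^T(CXC^T+\tilde R)^{-1}.
\end{align*}
With $G_k=\cK(P_{i,k|k-1},\tilde R)$, the recursion \eqref{eqalg} becomes
\[
P_{i,k+1|k}=\phi_{\tilde R}(P_{i,k|k-1}),\qquad
e_{k+1}=A_{G_k}e_k+\omega_k-G_kv_k .
\]
By Lemma \ref{lmric}, $P_{i,k|k-1}\to\Pn$. So $G_k\to\tilde K$, which is
stabilizing by Lemma \ref{lmopt}. As $e_k$, $\omega_k$ and $v_k$ are uncorrelated,
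$\tilde P_{i,k+1|k}=\phi_{G_k,R}(\tilde P_{i,k|k-1})$. The difference
$\Delta_k=\tilde P_{i,k|k-1}-\Pt$ therefore satisfies
\[
\Delta_{k+1}=A_{G_k}\Delta_kA_{G_k}^T+\varepsilon_k,\qquad
\varepsilon_k=\phi_{G_k,R}\big(\Pt\big)-\Pt\to0 .
\]
The linear map $\Delta\mapsto A_{\tilde K}\Delta A_{\tilde K}^T$ has spectral
radius less than $1$, so it is a strict contraction in some norm. In that norm,
$\|\Delta_{k+1}\|\le\theta\|\Delta_k\|+\|\varepsilon_k\|$ for some $\theta<1$ and
all large $k$. Hence $\Delta_k\to0$. \qed

\section{Proof of Theorem \ref{thmsharp}}\label{appsharp}

Put $D=\Pt-P$. By \eqref{eqchain}, $D\ge0$, and $D=0$ if $\kappa=1$. Assume
$\kappa>1$.

For $X,H,S$ as in Lemma \ref{lmopt}, the definitions give $A_HXC^T=HS$ and
$X=A_HXA^T+Q$. Hence $X=A_HXA_G^T+Q+HSG^T$ for every $G$. For stabilizing $G$,
iteration yields the orthogonality principle in the form
\begin{equation}\label{eqorth}
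\sum_{k=0}^\infty A_H^k\,(Q+HSG^T)\,(A_G^T)^k=X .
\end{equation}
Now consider affine combinations of the two filters. For $t\in\mathbb R$, put
\[
E_k(t)=(1-t)A_{\tilde K}^k\,[\,I,\ \tilde K\,]+tA_K^k\,[\,I,\ K\,],\qquad
V_S(t)=\sum_{k=0}^\infty E_k(t)\diag(Q,S)E_k(t)^T .
\]
As in \eqref{eqscale}, $aV_{\tilde R}(t)\le V_R(t)\le bV_{\tilde R}(t)$. Expand
$V_S(t)$. By \eqref{eqorth} and its transpose, both cross sums equal $P$ when
$S=R$, and both equal $\Pn$ when $S=\tilde R$. Thus
\[
V_R(t)=P+(1-t)^2D,\qquad
V_{\tilde R}(t)=(1-t^2)\Pn+t^2\,\Sigma(K,\tilde R).
\]
The second function is even, so
$V_R(-t)\le bV_{\tilde R}(-t)=bV_{\tilde R}(t)\le\kappa V_R(t)$. That is,
\[
\big[(1+t)^2-\kappa(1-t)^2\big]D\le(\kappa-1)P .
\]
At $t=(\kappa+1)/(\kappa-1)$ the bracket equals $4\kappa/(\kappa-1)$, which proves
the matrix inequality. The norm bound follows from \eqref{eqkappa} and
$\kappa\ge1$. \qed

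\end{document}
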